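# Optimal cluster dynamics for frustrated spin systems and community detection in spatially embedded graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graph has both attractive and repulsive edges, Swendsen–Wang clusters percolate well before the communities can be recovered. Freezing triangles or plaquettes instead of edges narrows this gap. How far the idea can be pushed has been open since the early 1990s.

We determine its limit. For a stationary spatial graph with weights of arbitrary signs, the infimum of the percolation probability over all Gibbs-preserving cluster dynamics equals a transport distance $D$ between opposite boundary conditions. If $D=0$, we construct an exact dynamics whose clusters are all finite. If $D>0$, the system has a robust order parameter and its domain-wall free energy diverges. Thus frustration alone never forces percolation.

We also study how small the clusters can be. For the two-dimensional model of Sankararaman & Baccelli, we give a necessary and sufficient condition for a finite-range dynamics with exponentially small clusters. In three dimensions we exhibit a topological obstruction: a system with finitely dependent spins for which every cluster dynamics has infinite mean cluster size.

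**Keywords:** Swendsen–Wang dynamics, frustration, percolation, optimal transport, weak recovery.

## 1 Introduction

In a ferromagnet, the clusters of the Swendsen–Wang dynamics [18] percolate exactly when the spins order. Frustration destroys this correspondence. Kandel, Ben-Av & Domany [12] partly repaired it by deciding jointly which edges of a plaquette to freeze. Cataudella, Franzese, Nicodemi, Scala & Coniglio [6] proposed to use larger and larger blocks, with the aim of moving the percolation point to the critical point.

The paper [1] carries this programme over to community detection. It shows that weak recovery requires *every* Gibbs-preserving cluster dynamics to percolate. On the triangular grid, with each edge correct with probability $p$, edge bonds percolate from $p=0.6736\ldots$, and the triangular bonds of [1] from $p=0.7192\ldots$.

**Problem setting.** We consider two communities on a weighted signed graph embedded in $\mathbb R^d$, and we optimize over all cluster dynamics. What is the least possible percolation probability? When can all clusters be finite, and when can they be small?

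**Contributions.**

(i) *The optimal value.* The infimum of the percolation probability is a Wasserstein distance per vertex, $D$. Bonds of bounded diameter approach it (Theorem 4.1).

(ii) *A dichotomy.* Either some cluster dynamics has only finite clusters, or the system is ordered, in the sense that an odd Lipschitz function of the spins is macroscopic and the domain-wall free energy diverges (Theorem 4.2). Results (i) and (ii) hold in every dimension and at every temperature. They cover posterior distributions, periodic frustrated models and spin glasses.

(iii) *The plane.* For the model of Sankararaman & Baccelli, a finite-range dynamics with exponentially decaying connectivity exists if and only if information about relative signs decays with an exponent larger than 2 (Theorem 4.3). On the triangular grid this includes all $p<0.7946\ldots$.

(iv) *Three dimensions.* The finite clusters of (ii) can be necessarily heavy-tailed, even when distant spins are independent (Theorem 4.5).

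These results place the optimal percolation threshold between the domain-wall threshold and the weak recovery threshold. The last two are expected to coincide, but we do not prove that they do.

**Paper organization.** §2 gives the definitions and reviews earlier work. §3 constructs the dynamics, §4 states the results, and §5 discusses what remains open. The main proofs are in the Appendix, §6.

## 2 Preliminaries

### 2.1 Model definition

A weighted graph $\Lambda=(V,E,W)$ has a locally finite vertex set $V\subset\mathbb R^d$, edges of $\ell^\infty$-length at most 1, and real weights $W_e$. In a configuration $\sigma\in\{-1,+1\}^V$, the edge $e=\{x,y\}$ has energy
$$U_e(\sigma)=|W_e|\,\mathbf 1\{W_e\sigma_x\sigma_y<0\}.$$
For a region $F\subset\mathbb R^d$, we write $\sigma_F$ for the spins in $V\cap F$ and $|F|$ for their number.

**Definition 2.1 (Spatial system).** A *spatial system* is a random pair $(\Lambda,\sigma)$ with the following properties.

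1. Its law is invariant under translations by $\mathbb Z^d$ and under $\sigma\mapsto-\sigma$, and $(\Lambda,\{\sigma,-\sigma\})$ is ergodic.
2. The number of vertices in $[0,1)^d$ has mean $\lambda>0$ and finite variance.
3. For bounded $F$, given $\Lambda$ and the spins outside $F$, the law of $\sigma_F$ is proportional to $\exp(-\sum_e U_e)$, summed over the edges with an endpoint in $F$.

### 2.2 The Sankararaman & Baccelli model

In this model [16], either $V$ is a Poisson process and $E$ joins points at Euclidean distance at most 1, or $V=\mathbb Z^d$ and $E$ is translation invariant. The triangular grid is $\mathbb Z^2$ with one family of diagonals.

The labels $\sigma_x$ are independent and uniform. Each edge independently shows a Bernoulli variable with parameter $f_{\rm in}$ if its labels agree and $f_{\rm out}$ otherwise. Here $0<f_{\rm out}\le f_{\rm in}<1$ may depend on the length of the edge. The weight $W_e$ is the log-likelihood ratio of the observation. The *symmetric* model has $f_{\rm in}=p=1-f_{\rm out}$.

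By Bayes' rule, $(\Lambda,\sigma)$ is a spatial system. Moreover, given only a finite subgraph (selected from the positions) and its weights, the labels of that subgraph follow its own Gibbs distribution [1, Prop. 2.2].

Let $\varepsilon^{\max}$ be the supremum of the $\varepsilon$ such that, in a large window, some estimator labels a fraction $(1+\varepsilon)/2$ of the vertices correctly, up to a global flip, with probability tending to one. *Weak recovery* means $\varepsilon^{\max}>0$.

### 2.3 Cluster dynamics and percolation

**Definition 2.2 (Cluster dynamics).** A *cluster dynamics* is a random partition $\kappa$ of $V$, jointly stationary with $(\Lambda,\sigma)$, with the following property. For every bounded $F$, given $\Lambda$ and the induced partition $\kappa_F$ of $V\cap F$, the law of $\sigma_F$ is invariant under flipping any class of $\kappa_F$.

Write $C(x)$ for the cluster of $x$. The *percolation probability* is
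$$\theta(\kappa)=\lambda^{-1}\,\mathbb E\,\#\{x\in V\cap[0,1)^d: C(x)\text{ is infinite}\}.$$

One step of the dynamics draws $\kappa$ given $(\Lambda,\sigma)$ and flips each cluster with probability $1/2$. This step is reversible for the law of $\sigma$ given $\Lambda$. The definition includes the dynamics of [1, 6, 12, 18], with their infinite clusters merged into one. Clusters need not be connected in $E$.

For disjoint bounded regions $A,B$, set
$$i(A,B)=d_{\rm TV}\big[(\Lambda,\sigma_A,\sigma_B),\,(\Lambda,-\sigma_A,\sigma_B)\big],$$
the total variation distance between the two laws. It measures how well one can detect that $A$ has been reversed relative to $B$.

Let $\Phi$ be the log-likelihood ratio of the first law to the second, evaluated at $(\Lambda,\sigma_A,\sigma_B)$. This is the *domain-wall free energy*. Since $i(A,B)=\mathbb E(1-e^{-\Phi})_+$, we have $i\to1$ exactly when $\Phi\to\infty$ in probability.

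Write $A\leftrightarrow B$ if some cluster meets both regions. Off this event, reversing $A$ is a product of flips of classes of $\kappa_{A\cup B}$. Hence every cluster dynamics satisfies
$$i(A,B)\le\mathbb P[A\leftrightarrow B].\tag{2.1}$$

### 2.4 Frustration and earlier cluster constructions

General freezing schemes go back to Edwards & Sokal [7] and Kandel & Domany [13]. The criterion of [6], also used in [1], asks that connection probabilities equal absolute correlations inside each block. It may have no nonnegative solution, and the evidence in [6] for convergence of the percolation point is numerical. Alfaro Miranda et al. [4] recently showed that the edgewise construction which reproduces correlations exactly needs negative probabilities. See [14] for a survey, and [17] for representations by random partitions without signs.

We use a different criterion: minimize the cluster of the boundary of the block. Our clusters are disagreement sets of two copies of the system, as in van den Berg [5] and Houdayer [11], but the copies are coupled optimally instead of independently. The resulting distance is a version of Ornstein's $\bar d$-distance, whose role for Gibbs states is studied in [8]. The nested blocks of §3.2 are in the spirit of that theory.

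The obstruction in three dimensions is a form of Lebesgue's covering theorem. Holroyd, Schramm & Wilson [9] found an analogous forced power law for finitary colourings.

## 3 Proposed method

### 3.1 Cluster dynamics on one block

Let $Q$ be a half-open cube with integer corners. Its *shell* $\partial Q$ is the set of its points within $\ell^\infty$-distance 1 of the complement. The rest is its *interior*.

For a shell configuration $\xi$, let $\mu_Q^\xi$ be the law of $\sigma_Q$ given $\Lambda$ and $\sigma_{\partial Q}=\xi$. The global flip maps $\mu^\xi_Q$ to $\mu_Q^{-\xi}$. Given $\Lambda$ and the shell spins, the interiors of disjoint cubes are independent.

Let $\mathcal W$ denote the least expected Hamming distance over all couplings of two laws. With $Q_L=[0,L)^d$, put
$$w(Q)=\mathcal W\big(\mu_Q^{\xi},\mu_Q^{-\xi}\big)\quad\text{at }\xi=\sigma_{\partial Q},\qquad D_L=\frac{\mathbb E\,w(Q_L)}{\lambda L^d}.$$

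A *block rule* draws a partition $\omega$ of $V\cap Q$ with probability $P^\sigma[\omega]$. The partition has a distinguished class, the *root*, which contains the vertices of the shell and may be empty. We require that $P^{-\sigma}=P^\sigma$ and that
$$\mu_Q^\xi(\sigma)\,P^\sigma[\omega]\ \text{ is unchanged when a non-root class of }\omega\text{ is flipped}.\tag{3.1}$$
This is the cluster-balance equation of [1] for a bond with frozen boundary.

**Lemma 3.1 (Optimal block rule).** *Under $\mu_Q^\xi$, the least expected size of the root over all block rules is $\mathcal W(\mu^\xi_Q,\mu_Q^{-\xi})$.*

*Proof.* Given a rule, obtain $\sigma'$ by flipping all non-root classes. By (3.1), $\sigma'\sim\mu_Q^\xi$. So $(\sigma,-\sigma')$ couples $\mu_Q^\xi$ with $\mu_Q^{-\xi}$, and the two configurations differ exactly on the root.

Conversely, $\mathcal W(\mu^\xi_Q,\mu_Q^{-\xi})$ is the least expected number of agreements in a coupling of $\mu_Q^\xi$ with itself. The minimizers form a compact convex set. Let $\pi$ be its element of least Euclidean norm. By uniqueness, $\pi(\sigma,\sigma')=\pi(\sigma',\sigma)$, and the choice of $\pi$ commutes with translations and with the global flip.

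Given $\sigma$, draw $\sigma'$ from $\pi(\cdot\mid\sigma)$. Take $\{\sigma=\sigma'\}$ as the root and $\{\sigma\ne\sigma'\}$ as the other class. Then $\mu_Q^\xi(\sigma)P^\sigma[\omega]=\pi(\sigma,\sigma')$, and flipping the second class exchanges $\sigma$ and $\sigma'$. ∎

Every block rule gives a cluster dynamics. Tile space by cubes of side $L$ with a uniform integer shift, apply the rule independently in each tile, and merge all the roots. On a finite union of tiles, non-root classes can be flipped by (3.1). The merged root can be flipped by composing those flips with the global flip.

### 3.2 Nested blocks

The merged root is infinite. To remove it we use a sequence of scales $1=L_0<L_1<\cdots$, each dividing the next.

At level 0, all vertices of the cube form the root. A cube $Q$ of level $k+1$ is divided into cubes $q$ of level $k$. Let $S$ be the union of their shells, and let $\pi_S$ be the restriction to $S$ of the optimal coupling $\pi$ of $Q$. The rule on $Q$ is as follows.

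1. Put $\eta=\sigma_S$ and draw $\eta'$ from $\pi_S(\cdot\mid\eta)$. Call $q$ *clean* if $\eta'=-\eta$ on $\partial q$, and *dirty* otherwise.
2. In each dirty $q$, draw $\sigma'_q\sim\mu_q^{\eta'}$ independently.
3. In each clean $q$, put $\sigma_q'=-\sigma_q$ and run the level-$k$ rule, obtaining $\omega_q$.
4. The root is $\{\sigma=\sigma'\}$. The non-root classes of the $\omega_q$ are kept as classes. The remaining vertices form one more class $T$.

Step 1 does not look at the interiors of the small cubes. They therefore remain Gibbs distributed and can be split further.

### 3.3 Corridor dynamics in the plane

This dynamics is defined for the Sankararaman & Baccelli model with $d=2$. It separates large regions by corridors, which meet at rare places where all interactions are deleted. Fix integers $\rho\ge100$ and $N$, and put $L=10^4N\rho$. Distances are Euclidean.

**Junctions.** Give each node $z$ of a uniformly shifted copy of $L\mathbb Z^2$ the $N$ candidate discs of radius $\rho$ centred at $z+j(10\rho,10\rho)$, $1\le j\le N$.

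In the Poisson model, a candidate is *open* if it contains no vertex. On the grid, mark each satisfied edge touching a candidate with probability $1-e^{-|W_e|}$, as in Swendsen–Wang. The candidate is *open* if none of the edges touching it is marked.

Choose the first open candidate of each node. If there is none, the node *fails*, and we choose its first candidate.

**Corridors.** Join the centres of the chosen discs of neighbouring nodes by segments. These segments cut the plane into quadrilateral faces. For a segment $[a,b]$, let $t(x)=\min(|x-a|,|x-b|)$. Its *corridor* is
$$I=\{x\text{ outside the two chosen discs}:\ \operatorname{dist}(x,[a,b])\le t(x)/10\}.$$
The points within distance 2 of $I$, outside $I$ and the two discs, form a left side $A$ and a right side $B$.

The *corridor graph* has the vertices of $A\cup I\cup B$ and the edges between them that touch $I$. Let $g(\sigma)=\exp(-\sum_e U_e(\sigma))$, summed over these edges, and let $Z(\sigma_A,\sigma_B)=\sum_{\sigma_I}g(\sigma)$. The *core* of a face is its part outside all corridors and chosen discs.

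**Freezing.** The clusters are generated by the following frozen sets.

1. Each core is frozen.
2. In a corridor whose end nodes have not failed, put $\sigma'_A=-\sigma_A$ and $\sigma_B'=\sigma_B$, and draw $\sigma_I'$ with weight $g(\sigma')$. Accept with probability
$$\min\{1,\ Z(-\sigma_A,\sigma_B)/Z(\sigma_A,\sigma_B)\}.$$
On acceptance, freeze $\{\sigma=\sigma'\}$ and $\{\sigma\ne\sigma'\}$ separately.
3. Every other corridor *fails*, and $A\cup I\cup B$ is frozen as one set.
4. At a failed node, the chosen disc is frozen together with the four adjacent corridors and cores.

This dynamics has *finite range*: given the shift, the frozen sets have bounded diameter and are decided by data and independent coins within a bounded distance.

## 4 Results

### 4.1 The optimal percolation probability

**Theorem 4.1 (Transport formula).** *For every spatial system, the limit $D=\lim_L D_L$ exists, and*
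$$\inf_\kappa\theta(\kappa)=D=\inf_L D_L,$$
*where $\kappa$ ranges over all cluster dynamics. In the Sankararaman & Baccelli model, $\varepsilon^{\max}\le D$.*

*Proof.* See the Appendix, §6.1. ∎

For $0<r<1$, let $Q_L^r$ be the cube of side $rL$ concentric with $Q_L$.

**Theorem 4.2 (Finite clusters or order).** *Every spatial system falls under one of two cases.*

(a) *If $D=0$, there is a cluster dynamics all of whose clusters are almost surely finite.*

(b) *If $D>0$, every cluster dynamics percolates. There are odd functions $f_L$ of the spins in $Q_L$, determined by $\Lambda$ and $\sigma_{\partial Q_L}$, which change by at most 2 when one spin is flipped and satisfy*
$$\frac{f_L(\sigma)}{\lambda L^d}\longrightarrow D\quad\text{in probability}.$$
*Moreover, $i(Q_L^r,\partial Q_L)\to1$ whenever $2(1-r^d)<D$.*

*Proof.* See the Appendix, §6.2 and §6.3. ∎

No mixing rate is assumed. Finite clusters exist as soon as, for each $r$, the domain-wall free energy fails to diverge. This criterion allows for slowly decaying correlations.

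Weak recovery asks for a macroscopic *linear* function $\sum_x\tau_x\sigma_x$. Case (b) shows what the percolation criterion detects: a macroscopic odd *Lipschitz* function, chosen with knowledge of the boundary spins.

### 4.2 Small clusters in the plane

We identify $u\in\mathbb Z^d$ with the cell $u+[0,1)^d$.

**Theorem 4.3 (Finite-range dynamics).** *For the Sankararaman & Baccelli model with $d=2$, the following are equivalent.*

(a) *There are $C<\infty$ and $\alpha>2$ such that, for all disjoint finite $A,B\subset\mathbb Z^2$,*
$$i(A,B)\le C\sum_{u\in A,\,v\in B}|u-v|^{-\alpha}.$$

(b) *Some cluster dynamics satisfies $\mathbb P[u\leftrightarrow v]\le C|u-v|^{-\alpha}$ for some $C<\infty$ and $\alpha>2$.*

(c) *For suitable $\rho$ and $N$, the corridor dynamics is a cluster dynamics and satisfies $\mathbb P[u\leftrightarrow v]\le Ce^{-c|u-v|}$ for some $C,c>0$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by (2.1). For the remaining implication see the Appendix, §6.4. ∎

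Now consider the symmetric model. Observations at a smaller $p$ are obtained by adding independent noise. A cluster dynamics at $p$ therefore remains one at every smaller parameter, and $D(p)$ is nondecreasing. Define
$$p_{\rm cl}=\inf\{p:D(p)>0\},\qquad p_{\rm rec}=\inf\{p:\varepsilon^{\max}>0\},$$
$$p_{\rm wall}=\inf\{p:\ i(Q_L^r,\partial Q_L)\to1\text{ for some }r<1\}.$$

**Corollary 4.4.** *In the symmetric model, $p_{\rm wall}\le p_{\rm cl}\le p_{\rm rec}$. A dynamics with only finite clusters exists*

- *on the triangular grid, for $p<\frac12\big(1+\sqrt{2\sin(\pi/18)}\big)=0.7946\ldots$;*
- *in the Poisson model with mean degree $\Delta$, for $\Delta(2p-1)^2<1$.*

*In both cases, if $d=2$, it can be taken of finite range with exponentially decaying connectivity.*

*Proof.* The inequalities follow from Theorems 4.1 and 4.2.

Consider bond percolation on $(V,E)$ with parameter $(2p-1)^2$. Polyanskiy & Wu [15, Thm. 2] bound the conditional mutual information $I(\sigma_A;\sigma_B\mid\Lambda)$ by $\log2$ times the expected number of vertices of $A$ connected to $B$. Under our hypotheses this is at most $C\sum_{u\in A,v\in B}e^{-c|u-v|}$, by [3, 19] on the triangular grid and by counting paths in the Poisson model.

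Given $\Lambda$, the product of the laws of $\sigma_A$ and $\sigma_B$ is invariant under reversing $A$. Pinsker's inequality therefore gives
$$i(A,B)\le\sqrt{2I(\sigma_A;\sigma_B\mid\Lambda)}\le C'\sum_{u\in A,\,v\in B}e^{-c|u-v|/2}.$$
Now apply Theorems 4.2 and 4.3. ∎

Impossibility of recovery in these ranges was known [2, 15]. What is new is that an exact non-percolating dynamics exists there. For comparison, when $d\ge2$, edge bonds percolate in the Poisson model once $2p-1$ is of order $1/\Delta$, whereas the corollary reaches $1/\sqrt\Delta$.

### 4.3 An obstruction in three dimensions

**Theorem 4.5 (Heavy tails can be unavoidable).** *There is a spatial system on a deterministic periodic graph in $\mathbb R^3$, with $0\in V$, in which sets of spins at $\ell^\infty$-distance more than 2 are independent, and yet every cluster dynamics satisfies*
$$\mathbb P\big[|C(0)|>L\big]\ge\frac{c}{L\log L}\qquad(L\ge2)$$
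*for a constant $c>0$. In particular, $\mathbb E|C(0)|=\infty$.*

*Proof.* See the Appendix, §6.5. ∎

By Theorem 4.2, this system has a dynamics with finite clusters. But no dynamics makes its mean cluster size comparable to its susceptibility, which is finite. The aim of [6], to match connectivity with correlation, is therefore unattainable in general.

## 5 Conclusion and discussion

Optimizing the percolation probability of a cluster dynamics is a transport problem. Its solution shows that the early percolation of edge and triangle clusters comes from the choice of bonds: it can be removed whenever the domain-wall free energy does not diverge. Topology can still force the finite clusters to be large.

These are statements about cluster geometry. The optimal block rule costs time exponential in the volume of the block, and we claim no bound on mixing times.

**Future directions.**

- *Equality of thresholds.* Domain-wall free energies are a standard way of locating the transition numerically [10]. A proof that $p_{\rm wall}=p_{\rm rec}$ would make the percolation criterion of [1] sharp, by Corollary 4.4.
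- *Posteriors in three dimensions.* The system of Theorem 4.5 is not a Sankararaman & Baccelli posterior. We do not know whether those posteriors suffer from the same obstruction.
- *More communities.* Lemma 3.1 uses the fact that two binary configurations differ by one flip of a set. Three or more communities need another idea.

## 6 Appendix

### 6.1 Proof of Theorem 4.1

Apply the rule of Lemma 3.1 on tiles of side $L$. Only the merged root can be infinite, so this dynamics has $\theta\le D_L$.

Conversely, let $\kappa$ be any cluster dynamics and let $Q=Q_L$. Let $G$ be the union of the classes of $\kappa_Q$ that meet the shell. Obtain $\sigma'_Q$ by flipping all other classes. By Definition 2.2, $(\Lambda,\sigma_Q')$ has the law of $(\Lambda,\sigma_Q)$, and the two configurations agree on the shell. Given $\Lambda$ and $\xi=\sigma_{\partial Q}$, the pair $(\sigma_Q,-\sigma'_Q)$ thus couples $\mu_Q^\xi$ with $\mu_Q^{-\xi}$. Hence $\mathbb E\,w(Q)\le\mathbb E|G|$.

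Let $\theta_K$ be the proportion of vertices whose cluster has diameter at least $K$. A vertex of $G$ either has such a cluster or lies within distance $K+1$ of the complement of $Q$. So $D_L\le\theta_K+O(K/L)$. Since $\theta_K\downarrow\theta(\kappa)$,
$$\limsup_L D_L\le\inf_\kappa\theta(\kappa)\le\inf_LD_L.$$

In the Sankararaman & Baccelli model, restrict the tiled dynamics to a large window. Flip invariance persists when the weights outside the window are forgotten. By the law of large numbers, the root has asymptotic proportion $D_L$ and no other cluster is macroscopic. Theorem 4.3 of [1], whose proof uses only flip invariance, bounds $\varepsilon^{\max}$ by the proportion of vertices in macroscopic clusters. Thus $\varepsilon^{\max}\le D_L$ for every $L$. ∎

### 6.2 Proof of Theorem 4.2(a)

**The nested rules are block rules.** We use induction on the level. The root contains $\partial Q$, because $\eta'=\eta$ there. The rule also commutes with the global flip. The joint weight of $\sigma$ and the auxiliary choices is
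$$\pi_S(\eta,\eta')\prod_{q\text{ dirty}}\mu_q^\eta(\sigma_q)\,\mu_q^{\eta'}(\sigma_q')\prod_{q\text{ clean}}\mu_q^\eta(\sigma_q)\,P^{\sigma_q}[\omega_q].\tag{6.1}$$
Flipping a non-root class of some $\omega_q$ preserves (6.1) by induction.

Flipping $T$ replaces $\eta$ by $\eta'$. It replaces $\sigma_q$ by $\sigma_q'$ in each dirty cube, and flips the root of $\omega_q$ in each clean cube. Take the old $\eta$ and the old dirty $\sigma_q$ as the new auxiliary choices, and keep the $\omega_q$. This is an involution that preserves the clean cubes and the partition.

The first two factors of (6.1) are symmetric under this involution. In a clean cube, flipping the root is the global flip followed by flips of all non-root classes, so the third factor is preserved as well. Summing over the auxiliary choices gives (3.1).

**Passage to infinite volume.** Since $D_L\to0$, we can choose the scales so that
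$$\lambda L_k^d\,D_{L_{k+1}}\le2^{-k}.$$
Take nested tilings, independent of $(\Lambda,\sigma)$, with a uniform integer shift at each level. Give every cube independent randomness, and build its partition $\omega_Q$ from those of its clean subcubes.

Each dirty subcube contains a vertex where $\eta=\eta'$. A cube of level $k+1$ therefore has on average at most $\lambda L_{k+1}^dD_{L_{k+1}}$ dirty subcubes, out of $(L_{k+1}/L_k)^d$. By stationarity, the level-$k$ cube containing a given cell is dirty with probability at most $2^{-k}$.

Call a cube *good* if it and all its ancestors are clean. By Borel–Cantelli, almost surely every cell lies in a good cube. Let $\kappa$ consist of the non-root classes of $\omega_Q$ over all good cubes $Q$.

Such a class remains a class in every ancestor of $Q$, so any two of them are equal or disjoint. A good cube does not meet the root of its parent, and the parent is good, so every vertex is covered. Thus $\kappa$ is a stationary partition into finite sets.

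Let $\kappa^{(k)}$ be the cluster dynamics given by the level-$k$ rule with merged roots. For bounded $F$, almost surely $\kappa_F^{(k)}=\kappa_F$ for all large $k$. The law of $(\Lambda,\sigma_F,\kappa_F^{(k)})$ therefore converges in total variation, and flip invariance passes to $\kappa$. ∎

### 6.3 Proof of Theorem 4.2(b)

Every dynamics percolates by Theorem 4.1.

Write $Q=Q_L$. Kantorovich duality gives a 1-Lipschitz function $\varphi$, depending on $\Lambda$ and $\xi$, with $\mu^\xi_Q(\varphi)-\mu_Q^{-\xi}(\varphi)=w(Q)$. Put $f_L(s)=\varphi(s)-\varphi(-s)$. This function is odd and 2-Lipschitz, and
$$\mathbb E f_L(\sigma)=\lambda L^dD_L.\tag{6.2}$$
We show that $f_L(\sigma)$ cannot exceed its mean by a macroscopic amount.

Fix $R$ and a tiling by integer cubes of side $R$. Let $q$ range over the tiles contained in $Q$, and let $M$ be the number of vertices of $Q$ they leave uncovered. Condition on $\Lambda$ and on all spins of $Q$ outside the interiors of these tiles. This determines $f_L$.

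Let $\nu$ be the conditional law of $\sigma_Q$ and $\nu^-$ its global flip. Since $\nu$ is a product over tiles, oddness gives
$$\nu(f_L)=\tfrac12\big(\nu(f_L)-\nu^-(f_L)\big)\le\mathcal W(\nu,\nu^-)\le\sum_qw(q)+M.$$
By the Efron–Stein inequality, $\operatorname{Var}_\nu f_L\le2\sum_q|q|^2$, which has expectation $O(L^d)$. Also $\mathbb EM=O(L^{d-1})$. Hence
$$f_L(\sigma)\le\sum_qw(q)+\text{an error of }L^1\text{-norm }o(L^d).$$

Average this inequality over the $R^d$ shifts of the tiling. The variable $w(q)$ is even in $\sigma$, so the ergodic theorem shows that the averaged sum is $\lambda L^dD_R+o(L^d)$ in $L^1$. Letting $L\to\infty$ and then $R\to\infty$, we obtain
$$\mathbb E\Big(\frac{f_L(\sigma)}{\lambda L^d}-D\Big)_+\longrightarrow0.$$
Together with (6.2), this gives convergence to $D$ in $L^1$.

Finally, suppose we are given $\Lambda$, $\xi$ and a configuration $s$ on $Q_L^r$. Extend $s$ by $+1$ to $Q$ and evaluate $f_L$. If $s=\pm\sigma_{Q_L^r}$, the result is within $2|Q\setminus Q_L^r|$ of $\pm f_L(\sigma)$. Since $|Q\setminus Q_L^r|/(\lambda L^d)\to1-r^d<D/2$, its sign distinguishes the two cases with probability tending to one. ∎

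### 6.4 Proof of Theorem 4.3

Assume (a).

**Geometry.** A point $x$ on a side of a corridor satisfies $t(x)\ge\rho$ and
$$t(x)/10<\operatorname{dist}(x,[a,b])\le t(x)/10+3\le t(x)/5.\tag{6.3}$$
So $A\cup I\cup B$ lies in the rhombus with diagonal $[a,b]$ and half-angle $12^\circ$ at $a$ and $b$. The segments are within $1^\circ$ of the coordinate directions. Seen from a chosen centre, the other candidates of that node and their 2-neighbourhoods are within $5^\circ$ of the diagonal.

It follows that the sets $A\cup I\cup B$ are pairwise disjoint and avoid all candidates. Each side lies in a single core, and so does the 2-neighbourhood of each unchosen candidate.

An edge that crosses a segment has both endpoints within distance 2 of it, hence in the corridor or in a chosen disc. Every edge therefore touches a chosen disc, belongs to exactly one corridor graph, or lies inside one core.

**Balance.** Fix $\Lambda$ and the shift. Multiply the Boltzmann factors by the conditional probabilities of the candidates' statuses and of the corridor outcomes. The result splits into local factors of three kinds.

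- For an open chosen disc on the grid, the probability of being open is the product of $e^{-|W_e|}$ over the satisfied edges touching it. Together with the Boltzmann factors of all edges touching it, this gives the constant $\prod_e e^{-|W_e|}$. In the Poisson model there is no such factor.
- An accepted corridor contributes
$$\frac{g(\sigma)\,g(\sigma')}{\max\{Z(\sigma_A,\sigma_B),\,Z(-\sigma_A,\sigma_B)\}}.$$
This is invariant under exchanging $\sigma$ with $\sigma'$ and under the global flip. It is therefore invariant under flipping either of its two frozen sets.
- Every other factor is an even function of the spins in a single frozen set.

Flipping a finite cluster involves finitely many factors and changes none of them. By the Gibbs property it preserves the joint law. Definition 2.2 will follow once all clusters are shown to be finite.

**Failures are rare.** In the Poisson model, the statuses depend only on the points inside the candidates. On the grid, an edge is marked with probability $f_{\rm in}-f_{\rm out}$ whatever the labels, as computed in [1, §4.2]. The statuses are then independent of $\sigma$ and of the observations on edges touching no candidate.

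In both cases, candidates are open independently with some probability $s(\rho)>0$. Conditioning on all statuses fixes the corridors and does not change the law of the data in them.

Fix a corridor whose end nodes have not failed, and let $\Lambda'$ be its weighted graph. By §2.2, given $\Lambda'$, the law of $(\sigma_A,\sigma_B)$ is proportional to $Z$. The rejection probability is therefore
$$\mathbb E\Big(1-\frac{Z(-\sigma_A,\sigma_B)}{Z(\sigma_A,\sigma_B)}\Big)_+
=d_{\rm TV}\big[(\Lambda',\sigma_A,\sigma_B),(\Lambda',-\sigma_A,\sigma_B)\big]\le i(\hat A,\hat B).$$
Here $\hat A$ and $\hat B$ are the sets of cells meeting $A$ and $B$. The inequality holds because discarding data reduces total variation.

By (6.3), $|x-y|\ge(t(x)+t(y))/10$ for $x\in A$ and $y\in B$. For each integer $k$, the part of either side with $k\le t<k+1$ meets a bounded number of cells. Hence (a) gives
$$i(\hat A,\hat B)\le C'\sum_{k,l\ge\rho}(k+l)^{-\alpha}\le C''\rho^{2-\alpha},$$
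uniformly in $N$. A corridor thus fails with probability at most
$$\delta=C''\rho^{2-\alpha}+2(1-s(\rho))^N.$$
Choose $\rho$, and then $N$, so that $4\delta^{1/7}<1$.

**Counting paths.** A cluster passes from one core to another only through failed corridors. Note that all four corridors at a failed node fail. So a cluster of large diameter yields a proportionally long self-avoiding path of faces, each separated from the next by a failed corridor.

Corridors with no common node depend on disjoint regions and fail independently. Each corridor shares a node with six others. The probability of such a path of length $n$ from a given face is therefore at most $4^n\delta^{n/7}$. This proves that clusters are finite, and gives (c). ∎

### 6.5 Proof of Theorem 4.5

**The system.** Start from $\mathbb Z^3$. For every unit cube and each of the 56 triples $\{x,y,z\}$ of its corners, add a vertex $t$ inside the cube. Join $t$ to $x,y,z$ with weight $J=70$. Add the weight $-\gamma$ to each of the three pairs, where $e^{2\gamma}=2\cosh J-1$.

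Summing the Boltzmann factor of this gadget over $\sigma_t$ gives $e^{-3\gamma}(1+e^{-3J})$ if the triple is unanimous, and $e^{-\gamma}(e^{-J}+e^{-2J})$ otherwise. These two values are equal.

We therefore obtain a Gibbs measure by taking independent uniform spins on $\mathbb Z^3$ and drawing each $\sigma_t$ independently from its conditional law. This measure has the stated independence property. Say that $t$ *errs* if $\sigma_t$ differs from the majority of its triple. Given the lattice spins, gadgets err independently, each with probability at most $e^{-J}$.

**Three clusters rarely meet.** Fix any cluster dynamics. Call a triple *split* if it meets three different clusters, and call a unit cube split if one of its triples is.

Flipping the clusters by fair coins preserves the law. After these flips, the spins of a split triple are independent and uniform. The spin $\sigma_t$ is either independent of them or a fixed sign times one of them. So $t$ errs with probability at least $1/4$.

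Let $X$ count the errors among $n$ given gadgets. If all their triples are split, then $X$ has conditional mean at least $n/4$. Since $X\le n$, we have $X\ge n/8$ with conditional probability at least $1/7$. Unconditionally, $\mathbb P[X\ge n/8]\le2^ne^{-Jn/8}$. Summing over the choice of a triple in each cube,
$$\mathbb P[n\text{ given cubes are all split}]\le7\,(112\,e^{-J/8})^n\le7\cdot52^{-n}.$$

Consider the box $[0,L]^2\times[0,h]$ with $h=\lceil\log_2(14L^2)\rceil$. A *chain* is a sequence of split cubes of the box in which consecutive cubes share a corner. A chain from bottom to top contains a self-avoiding chain of $h$ cubes starting at the bottom. Its probability is at most $7L^2\,26^h\,52^{-h}\le1/2$.

**A topological argument.** Suppose there is no such chain. Link two lattice points of the box if they lie in the same cluster and in a common unit cube. Call the resulting components *pieces*. We claim that some piece meets two opposite lateral faces.

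Assume not. Assign to each piece a vector $u\in\mathbb R^2$ whose $j$-th coordinate is negative if the piece meets $\{x_j=0\}$, and positive otherwise. Choose these vectors pairwise linearly independent.

Set $v=-1$ at the bottom lattice points and at the corners of split cubes chained to the bottom. Set $v=+1$ at all other lattice points. Then $v=+1$ on the top, and $v$ is constant on the corners of every split cube.

Extend $(u,v)$ multilinearly to each unit cube. Each coordinate of this continuous map has opposite signs on the corresponding pair of faces of the box. By the Poincaré–Miranda theorem, the map has a zero.

On a split cube, however, $v=\pm1$. Any other cube meets at most two pieces, so there $u$ is a convex combination of at most two linearly independent vectors and does not vanish. This contradiction proves the claim.

With probability at least $1/2$, the box therefore contains at least $L+1$ lattice points of one cluster. By stationarity,
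$$(L+1)^2(h+1)\,\mathbb P\big[|C(0)|>L\big]\ge\frac{L+1}{2}.$$
This is the required bound, and its sum over $L$ diverges. ∎
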